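# Optimal Multiscale Dictionaries for the Sparse Coding of Smooth Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many atoms a dictionary needs if every point of a $d$-dimensional manifold is to be within $\varepsilon$ of a combination of $k$ of them. Geometric Multi-Resolution Analysis (GMRA) uses $k=d+1$ and about $\varepsilon^{-d/2}$ atoms, however smooth the manifold is. We show that on a smooth manifold $O(\varepsilon^{-d(1+\log k)/k})$ atoms suffice, for every $k$ and in any ambient dimension. At the sparsity of GMRA the exponent thus drops from $d/2$ to about $\log d$. The atoms are points of the manifold, the $k$ coefficients are the same for all data, and encoding requires no sparse regression.

The logarithm is necessary. For atoms on the manifold and $k\le d+1$, the optimal exponent is $\frac dk(\log k+O(\log\log k))$, even with arbitrary real coefficients. For $\mathcal C^s$ manifolds it is of order $d/s+d(1+\log k)/k$, and unrestricted atoms can improve it by at most a factor $O(\log k)$. The dictionaries can be learned from samples, with the accuracy of the best known manifold estimators.

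## 1. Introduction

Suppose that data in $\mathbb R^D$ are drawn from a probability measure $\rho$ on a manifold $\mathcal M$ of dimension $d\ll D$. A dictionary for such data is a finite set $\Phi$ of vectors, called atoms, such that each data point is close to a linear combination of a few of them. Its quality is described by three numbers: the size $N=\#\Phi$, the sparsity $k$ and the error $\varepsilon$.

GMRA (Allard et al., 2012; Maggioni et al., 2016; Liao and Maggioni, 2016) builds dictionaries from the geometry of $\mathcal M$. It cuts $\mathcal M$ into cells and stores a center and $d$ principal directions for each. On a $\mathcal C^2$ manifold a cell of diameter $h$ has error of order $h^2$, so
$$k=d+1,\qquad N\asymp\varepsilon^{-d/2}.$$
The ambient dimension has disappeared, but the exponent is linear in the intrinsic one. More smoothness does not help, because the pieces are flat. On a $\mathcal C^s$ manifold one may store a Taylor polynomial in each cell instead. This gives $N\asymp\varepsilon^{-d/s}$, at the much larger sparsity $\binom{d+s-1}{d}$.

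Both constructions use each atom in one cell only. They exploit about $N$ of the $\binom Nk$ subspaces that the dictionary offers. We show that on every smooth manifold a far larger number of these subspaces can be put to use, and we determine how much this gains.

In summary, our main result (Theorem 2) says that every compact smooth manifold has $k$-sparse codes of accuracy $\varepsilon$ on a dictionary of
$$N\lesssim\varepsilon^{-d(1+\log k)/k}$$
of its own points. For $k\le d+1$ this exponent is optimal among such dictionaries, including its leading constant as $k\to\infty$. On a $\mathcal C^s$ manifold we obtain
$$N\lesssim\varepsilon^{-d/s-(d\log s)/k}.$$
In the worst case $\varepsilon^{-d/s}$ atoms are needed even without a sparsity constraint. Hence about $s\log s$ nonzero coefficients, a number independent of $d$, bring the exponent within a constant factor of that of dense codes.

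The upper bound comes from an interpolation formula. Through any point we draw a curve that meets a fixed small set $k$ times, and we interpolate along the curve. The lower bound shows that any $r$ atoms of an accurate code, chosen at random, reveal roughly a fraction $r/k$ of the leading digits of the encoded point. An entropy inequality converts this redundancy into the harmonic sum $\sum_r 1/r$.

Section 2 contains the constructions and the statements. Section 3 proves the upper and lower bounds, and Section 4 discusses complexity and the questions left open. Auxiliary proofs are in the appendices.

**Notation.** $\mathcal H$ is a separable infinite-dimensional real Hilbert space, so it contains every $\mathbb R^D$. We write $I=[0,1]^d$ and $[k]=\{1,\dots,k\}$. The parameters $d,s,k$ are positive integers, and logarithms are natural. For $f\in\mathcal C^s(I;\mathcal H)$ we set $\|f\|_s=\max_{1\le i\le s}\sup_x\|D^if(x)\|$. The error of best $k$-term approximation is
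$$\sigma_k(y,\Phi)=\min_{\varphi_1,\dots,\varphi_k\in\Phi}\operatorname{dist}\big(y,\operatorname{span}\{\varphi_1,\dots,\varphi_k\}\big).$$
Unless called absolute, the constants $c,C$ and those in $\lesssim$ and $O(\cdot)$ may depend on $d,s,k$, and in the lower bounds on the fixed map $f$. They never depend on $\varepsilon$, on $N$ or on the sample size.

## 2. Main results

### 2.1 Model classes and the size exponent

A compact $\mathcal C^s$ manifold is a finite union of $\mathcal C^s$ images of the cube, so we work with one image $\mathcal M=f(I)$. We do not require $f$ to be injective or an immersion.

**Definition 1 (Size exponent).** Let $N_k(f,\varepsilon)$ be the least cardinality of a set $\Phi\subset f(I)$ with $\sigma_k(f(x),\Phi)\le\varepsilon$ for all $x\in I$. Put
$$\gamma(d,s,k)=\limsup_{\varepsilon\to0}\frac{\log\sup_{\|f\|_s\le1}N_k(f,\varepsilon)}{\log(1/\varepsilon)}.$$
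Define $\gamma^{\rm free}(d,s,k)\le\gamma(d,s,k)$ in the same way, allowing any $\Phi\subset\mathcal H$.

**Theorem 2.**

(i) For all $d,s,k$ we have $\gamma(d,s,k)\le\frac ds+\frac{d\log s}{k}$. If $s\ge k$, then $\gamma(d,s,k)\le\frac{d(1+\log k)}{k}$.

(ii) There is an absolute $c>0$ such that, for all $s$ and all $k\le(d+1)^2$,
$$c\Big(\frac ds+\frac{d(1+\log k)}k\Big)\le\gamma(d,s,k)\le\frac ds+\frac{d(1+\log k)}k.$$

(iii) If $3\le k\le\min(s,d+1)$, then, with an absolute implied constant,
$$\gamma(d,s,k)=\frac dk\big(\log k+O(\log\log k)\big).$$

(iv) If $k\le d+1$, then $\gamma^{\rm free}(d,s,k)\ge\max\{\frac ds,\frac d{4k}\}$.

Theorem 2 is proved in Section 3.3 from the results of the next two subsections. Table 1 compares it with the cellwise constructions.

| Construction | Smoothness | Sparsity | Exponent of $1/\varepsilon$ in $N$ |
|---|---|---|---|
| GMRA | $2$ | $d+1$ | $d/2$ |
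| Theorem 2 | $d+1$ | $d+1$ | at most $1+\log(d+1)$ |
| Local Taylor bases | $s$ | $\binom{d+s-1}{d}$ | $d/s$ |
| Theorem 2 | $s\ge2$ | $\lceil\eta^{-1}s\log s\rceil$ | at most $(1+\eta)d/s$ |

*Table 1: Dictionary size at accuracy $\varepsilon$. Here $\eta>0$ is arbitrary.*

### 2.2 Multiscale interpolation with $k$ nodes

**Theorem 3.** For every $\varepsilon\in(0,1]$ there are a finite set $Z\subset I$, maps $z_1,\dots,z_k:I\to Z$, and numbers $\lambda_1,\dots,\lambda_k$ with $\sum_l\lambda_l=1$ and $|\lambda_l|\lesssim1$, such that
$$\Big\|f(x)-\sum_{l=1}^k\lambda_lf(z_l(x))\Big\|\le\varepsilon\|f\|_s\qquad\text{for all }x\in I,\ f\in\mathcal C^s(I;\mathcal H).\tag{1}$$
As $x$ ranges over a set of diameter at most $2\varepsilon^{1/s}$, the nodes $z_l(x)$ take $O(\varepsilon^{-(d\log s)/k})$ values. In total, $\#Z\lesssim\varepsilon^{-d/s-(d\log s)/k}$.

Neither the nodes nor the weights depend on $f$. The dictionary for $f(I)$ is simply $f(Z)$.

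To describe the construction, fix a multiple $P$ of $s$ and set
$$p_0=P/s,\qquad p_j=\min\big\{P,\ p_{j-1}+\lfloor kp_{j-1}/P\rfloor+1\big\}.\tag{2}$$
Let $J$ be the first index with $p_J=P$. Write $y\in[0,\frac12]$ in an integer base $B$ as $y=\sum_{i\ge1}a_iB^{-i}$. The first $p_0$ digits form the *head*, and the digits with $p_{j-1}<i\le p_j$ form the $j$-th *block*. We read each block as the coefficients of a polynomial:
$$q_j(t)=\sum_{i=p_{j-1}+1}^{p_j}a_i\,t^{\,i-p_{j-1}-1},\qquad
\zeta_y(t)=\sum_{i\le p_0}a_iB^{-i}+\sum_{j=1}^JB^{-p_{j-1}-1}q_j(t).\tag{3}$$
For $y\in(\frac12,1]$ we put $\zeta_y=1-\zeta_{1-y}$.

At $t=1/B$ the curve $\zeta_y$ returns $y$ to $P$ digits. At a small integer $t$, each block collapses to a single integer of size $O(B)$.

> **Algorithm 1: Encoding and decoding**
>
> *Input:* $x\in I$ and $\varepsilon$.
>
> 1. Take $P=P(s,k)$ from Lemma 8 and $B=\lceil C_1\varepsilon^{-1/P}\rceil$, where $C_1=C_1(d,s,k)$ is large.
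> 2. Form the curve $z(t)=(\zeta_{x_1}(t),\dots,\zeta_{x_d}(t))$.
> 3. Encode $x$ by the nodes $z_l(x)=z(l)$, $l\in[k]$.
> 4. Decode as $\sum_l\lambda_lf(z_l(x))$, where $\lambda_l=\prod_{i\in[k]\setminus\{l\}}\frac{1/B-i}{l-i}$.

**Example 1.** Let $k=s=3$ and $P=18$. The head has six digits, and the blocks have lengths $2,2,2,3,3$. Each coordinate of a node is specified by $6+5=11$ integers of size $O(B)$, while the error is $O(B^{-18})$. Thus $N\lesssim\varepsilon^{-11d/18}$.

### 2.3 Lower bounds

A flat manifold needs only $d+1$ atoms when $k=d+1$, so a lower bound must assume that $\mathcal M$ bends.

**Definition 4.** A continuous $f:I\to\mathcal H$ *reproduces degree $k$* if, for each polynomial $p$ of degree at most $k$, there is $w_p\in\mathcal H$ with $\langle w_p,f(x)\rangle=p(x)$ on $I$. An atom has *order at most $R$* if it lies in the closed linear span of $f(F\cap I)$, for some affine subspace $F\subset\mathbb R^d$ that meets $I$ and has dimension less than $R$.

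We always choose $w_p$ linear in $p$. Points of $\mathcal M$ have order one. Secants, and tangent vectors at interior points, have order at most two. Any linear combination of $R$ points of $\mathcal M$ has order at most $R$.

**Example 2.** The Veronese map $f(x)=(x^\alpha)_{|\alpha|\le k}$ reproduces degree $k$. So does the manifold of translates $f(x)=\psi(\cdot-x)\in L^2(\mathbb R^d)$ of any smooth, compactly supported image $\psi$ with $\int\psi\ne0$. Indeed, pairing $f(x)$ with a polynomial $q$ restricted to a large ball gives $\int q(x+y)\psi(y)\,dy$. This map on polynomials is triangular with diagonal $\int\psi$, hence invertible.

**Theorem 5.** Let $f$ reproduce degree $k$, let $1\le R\le d$ be an integer, and put $m=\min(k,d/R)$. For each $\varepsilon$, let $\Phi_\varepsilon$ be a dictionary of atoms of order at most $R$ with
$$\int_I\sigma_k(f(x),\Phi_\varepsilon)^2\,dx\le\varepsilon^2.\tag{4}$$
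Then
$$\liminf_{\varepsilon\to0}\frac{\log\#\Phi_\varepsilon}{\log(1/\varepsilon)}\ge\max\Big\{\frac{d-R+1}k,\ \frac dk\big(\log m-4\log(2+\log m)-11\big)\Big\}.$$

The theorem concerns one fixed manifold and the mean squared error. It places no restriction on the coefficients, on the encoder, or on the distance between a point and its atoms. For arbitrary atoms we have the following bounds, proved in Appendix B.

**Proposition 6.** (a) If $f$ reproduces degree $2$ and $k\le d+1$, then every $\Phi_\varepsilon\subset\mathcal H$ satisfying (4) has $\#\Phi_\varepsilon\gtrsim\varepsilon^{-d/(4k)}$.

(b) For every small $\varepsilon$ there is an embedding $f$ with $\|f\|_s\le1$ for which (4) forces $\#\Phi_\varepsilon\gtrsim\varepsilon^{-d/s}$, whatever the sparsity.

### 2.4 Empirical dictionaries

In applications no parametrization is given. Let $\mathcal M\subset\mathbb R^D$ be a closed $d$-dimensional $\mathcal C^s$ submanifold, with $s\ge2$. By compactness there are $r_0,K>0$ with the following property.

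**(G)** Let $x\in\mathcal M$, and let $V$ be a $d$-dimensional subspace with $\|\mathrm{Proj}_V-\mathrm{Proj}_{T_x\mathcal M}\|\le\frac14$. There is a $1$-Lipschitz map $\psi:V\cap B_{r_0}(0)\to V^\perp$, with derivatives of orders $1,\dots,s$ bounded by $K$, whose graph is contained in $\mathcal M-x$ and contains $(\mathcal M-x)\cap B_{r_0}(0)$.

We observe $n$ independent samples from a probability measure $\rho$ on $\mathcal M$. We assume $\rho(B_r(x))\ge c_0r^d$ for all $x\in\mathcal M$ and $r\le r_0$.

> **Algorithm 2: Empirical dictionary**
>
> *Input:* the samples, $d,s,k$, and $h=\kappa(\log n/n)^{1/d}$. Put $\theta=1/(8s^2)$.
>
> 1. Choose a maximal $h/2$-separated subset of the samples as centers.
> 2. For each center $c$, choose a maximal $\theta h$-separated subset $S_c$ of the samples in $B_{2h}(c)$. Let $V_c$ be the top $d$-dimensional eigenspace of $\sum_{y\in S_c}(y-c)(y-c)^T$.
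> 3. Fit by least squares a polynomial $\widehat\psi_c:V_c\to V_c^\perp$ of degree less than $s$ to the points of $S_c-c$ lying over the disc $U_c=V_c\cap B_h(0)$. Put $g_c(v)=c+v+\widehat\psi_c(v)$.
> 4. Identify $I$ with a unit cube centered at the origin of $V_c$. Apply Algorithm 1 with $\varepsilon=h^s$, and store the atoms $g_c(z_l(v))$ for $v\in U_c$ and $l\in[k]$.
>
> A new point $x$, with nearest center $c$ and $v=\mathrm{Proj}_{V_c}(x-c)$, is represented by $\widehat x=\sum_l\lambda_lg_c(z_l(v))$.

**Theorem 7.** Fix $\nu>0$, and let $\kappa$ and then $n$ be large enough. With probability at least $1-n^{-\nu}$, the dictionary $\widehat\Phi$ of Algorithm 2 satisfies
$$\#\widehat\Phi\lesssim\Big(\frac n{\log n}\Big)^{1+(s\log s)/k},\qquad\sup_{x\in\mathcal M}\|x-\widehat x\|\lesssim\Big(\frac{\log n}n\Big)^{s/d}.$$
The constants depend on $d,s,k,\nu,\kappa,c_0,r_0,K$, but not on $D$.

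The proof is in Appendix C. The rate is that of local polynomial manifold estimation, which is minimax in Hausdorff distance up to the logarithm (Aamari and Levrard, 2019). What is new is that it can be reached with $n^{1+\eta}$ atoms and a sparsity depending only on $s$ and $\eta$.

### 2.5 Connection to previous works

Our starting point is the view of GMRA as a dictionary learning method, developed by Maggioni et al. (2016) and Liao and Maggioni (2016). On a smooth curved manifold their guarantees give $(d+1)$-sparse codes with about $\varepsilon^{-d/2}$ atoms, and root mean squared error $(\log n/n)^{2/(d+2)}$ from $n$ samples when $d\ge2$. They also cover noise and spatially varying regularity, which we do not treat. Unions of flats (Canas et al., 2012) and local coordinate coding (Yu et al., 2009) are likewise second-order approximations.

Approximation by a library of $N$ subspaces is measured by the nonlinear widths of Temlyakov (1998). Bonito et al. (2021) build such libraries from local Taylor expansions. Balabanov and Nouy (2021) define the corresponding width for dictionaries and show that it can be smaller when the set is a sum of simpler sets. Theorem 2 estimates that width assuming only smoothness.

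Empirical laws relating $N$, $k$ and $\varepsilon$ have been reported for sparse autoencoders (Gao et al., 2024) and connected with manifold structure (Michaud et al., 2025; Zaher et al., 2026). We know of no earlier bound for general smooth manifolds in which the exponent decays almost inversely with $k$.

Several ideas in the proofs come from elsewhere.

- Reading digits as polynomial coefficients is the basis of Toom–Cook multiplication. Cutting them into geometrically growing blocks is the bit-burst method. See Brent and Zimmermann (2010) for both.
- Bhargava et al. (2022) evaluate polynomials over finite fields by interpolating along curves with many points in a subfield. This is the closest antecedent of Theorem 3. A first-order relative is the multipartite table method (de Dinechin and Tisserand, 2005).
- Testing against products of affine functions is classical in interpolation theory.
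- The use of Han's inequality to obtain a harmonic sum comes from the converse theorems for priority encoding and multilevel diversity coding (Albanese et al., 1996; Yeung and Zhang, 1999). There, decodability from subsets is a design requirement. Here we show that curvature forces it.

## 3. Performance analysis

### 3.1 Analysis of the interpolation formula

We first count the blocks. The proofs of all lemmas in this section are in Appendix A.

**Lemma 8.** There is a multiple $P=P(s,k)$ of $s$ for which (2) gives $J\le(P\log s)/k$.

**Proof of Theorem 3.** We use Algorithm 1. The weights are the Lagrange weights for evaluation at $1/B$ from the nodes $1,\dots,k$. They sum to one and are bounded in terms of $k$.

*The curve.* By (2),
$$\deg q_j\le kp_{j-1}/P<k.\tag{5}$$
Hence $0\le q_j(t)\le k^kB$ on $[0,k]$. We may therefore write
$$z(t)=x^0+\sum_{j=1}^J\xi_j(t).$$
Here $x^0\in I$ comes from the heads, and $\xi_j$ is an $\mathbb R^d$-valued polynomial obeying (5), with
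$$\|\xi_j(t)\|\lesssim B^{-p_{j-1}}\qquad(0\le t\le k).\tag{6}$$
For $y\le\frac12$ the head of $\zeta_y$ lies in $[0,\frac12]$, and the remaining terms are nonnegative with sum $O(1/B)$. So $z(t)\in I$ for all $t\in[0,k]$ if $C_1$ is large. Also $\|z(1/B)-x\|\le\sqrt d\,B^{-P}$.

*The number of nodes.* A coordinate of $z(l)$ is determined by its head, by whether it was reflected, and by the $J$ integers $q_j(l)\in[0,k^kB]$. The heads are spaced by $B^{-p_0}\asymp\varepsilon^{1/s}$, so only $O(1)$ of them occur on a set of diameter $2\varepsilon^{1/s}$. By Lemma 8, such a set uses $O(B^{dJ})=O(\varepsilon^{-(d\log s)/k})$ nodes. Covering $I$ by $O(\varepsilon^{-d/s})$ such sets bounds $\#Z$.

*The error.* Let $\|f\|_s\le1$. Since $sp_0=P$, Taylor's formula and (6) give, for $t\in[0,k]$,
$$f(z(t))=f(x^0)+\sum_{i=1}^{s-1}\frac1{i!}\sum_{j_1,\dots,j_i}D^if(x^0)\big[\xi_{j_1}(t),\dots,\xi_{j_i}(t)\big]+O(B^{-P}).$$
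The number of terms is bounded independently of $B$. Give each term the weight $p_{j_1-1}+\dots+p_{j_i-1}$. If the weight is at least $P$, the term is $O(B^{-P})$ by (6). If it is less than $P$, the term is a polynomial in $t$ of degree less than $k$ by (5). Consequently
$$f(z(t))=Q(t)+O(B^{-P})\qquad(0\le t\le k),$$
where $Q$ is an $\mathcal H$-valued polynomial of degree at most $k-1$.

Lagrange interpolation is exact on $Q$. Therefore
$$f(x)=f(z(1/B))+O(B^{-P})=\sum_{l=1}^k\lambda_lf(z(l))+O(B^{-P}).$$
The implied constants do not depend on $C_1$, so a large $C_1$ yields (1). ∎

### 3.2 Analysis of arbitrary encoders

**Proof of Theorem 5.** Fix a small $\varepsilon$. Let the atoms be $\varphi_1,\dots,\varphi_N$, with affine subspaces $F_1,\dots,F_N$ as in Definition 4.

*Step One: a random point and its code.* By (4), $\sigma_k(f(x),\Phi_\varepsilon)\le2\varepsilon$ on a set of measure at least $\frac34$. For $\delta\le1$, the $\delta$-neighborhood of each $F_i$ meets $I$ in measure $O(\delta^{d-R+1})$. Take $\delta=cN^{-1/(d-R+1)}$ with $c$ small, and remove these neighborhoods. A set $E$ of measure at least $\frac12$ remains.

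Let $X$ be uniform on $E$. Let $(Y_1,\dots,Y_k)\in[N]^k$ be the lexicographically first tuple that attains $\sigma_k(f(X),\Phi_\varepsilon)$. For nonempty $G\subset[k]$, write $Y_G=(Y_l)_{l\in G}$, and let $A_G$ be the affine hull of $\bigcup_{l\in G}F_{Y_l}$. It is determined by $Y_G$, meets $I$, and has dimension less than $R\,\#G$. Define the *precision* of $G$ by
$$u(G)=\log\frac{\sqrt d}{\operatorname{dist}(X,A_G)}\in[0,\infty],\qquad u(\emptyset)=0.$$
The function $u$ is nondecreasing in $G$. By the choice of $E$,
$$u(\{l\})\le\ell:=\log\frac{\sqrt d}\delta=\frac{\log N}{d-R+1}+O(1).\tag{7}$$

*Step Two: most subsets of the code are precise.*

**Lemma 9.** There is a number $L=\log(1/\varepsilon)-O(1)$ such that $\sum_iu(G_i)\ge L$ for every value of $X$ and every partition $\{G_i\}$ of $[k]$.

The partition into singletons gives $k\ell\ge L$. With (7), this proves the bound $(d-R+1)/k$. For the other bound we need a statement about individual subsets.

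**Lemma 10.** Let $1\le r\le k$, and let $G$ be a uniformly random $r$-subset of $[k]$. For every value of $X$,
$$\mathbb E_G\Big(\frac{Lr}{k+r}-u(G)\Big)_+\le\ell\sqrt r.$$

*Step Three: precise subsets carry information.* For $v\ge0$, let $X_v$ be the dyadic cube containing $X$ whose side lies in $(e^{-v}/2,e^{-v}]$. Writing $H$ for Shannon entropy, put
$$\Psi(r,v)=\frac1r\binom kr^{-1}\sum_{\#G=r}H(Y_G\mid X_v)\in[0,\log N].$$
Han's inequality (Han, 1978) states that the average entropy per variable of the $r$-subsets of $k$ discrete random variables is nonincreasing in $r$. Applied conditionally on $X_v$, it shows that $\Psi(r,v)$ is nonincreasing in $r$.

**Lemma 11.** If $1\le r\le k$ and $0\le v\le v'=Lr/(k+r)$, then
$$\Psi(r,v)-\Psi(r,v')\ge\frac{(d-Rr)(v'-v)}r-\frac{d\ell}{\sqrt r}-O(\log L).$$

*Step Four: summation over scales.* We may assume $\log m-4\log(2+\log m)-11>0$, as otherwise nothing remains to be proved. Then $R\le d/2$, so $d\ell\le2\log N+O(1)$. Set
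$$j_0=\lceil\log m\rceil,\qquad j_1=\lfloor m^{1/4}\rfloor,\qquad r_j=j^4,\qquad v_j=\frac{Lr_j}{k+r_j}.$$
The assumption on $m$ gives $j_1>j_0$. By Han's inequality, $\Psi(r_j,v_j)\ge\Psi(r_{j+1},v_j)$ for $j<j_1$. Hence
$$\log N\ge\sum_{j=j_0+1}^{j_1}\big[\Psi(r_j,v_{j-1})-\Psi(r_j,v_j)\big].$$
Apply Lemma 11 to each term and use $\sum_{j>j_0}j^{-2}\le1/j_0$. This gives
$$\Big(1+\frac2{j_0}\Big)\log N\ge\sum_{j=j_0+1}^{j_1}\frac{(d-Rr_j)(v_j-v_{j-1})}{r_j}-O(\log L).\tag{8}$$

Since $r_j\le m$, we have
$$d-Rr_j\ge d\Big(1-\frac{r_j}m\Big),\qquad v_j-v_{j-1}\ge\frac Lk(r_j-r_{j-1})\Big(1+\frac{r_j}m\Big)^{-2}.$$
Moreover $(1-t)(1+t)^{-2}\ge1-3t$ on $[0,1]$, and $(r_j-r_{j-1})/r_j\ge4/j-6/j^2$. The sum in (8) is therefore at least
$$\frac{dL}k\Big[\sum_{j=j_0+1}^{j_1}\Big(\frac4j-\frac6{j^2}\Big)-\frac{3r_{j_1}}m\Big]\ge\frac{dL}k\,\Lambda,\qquad\Lambda:=\log m-4\log(j_0+1)-9.$$
Finally $0<\Lambda\le j_0$, so $\Lambda/(1+2/j_0)\ge\Lambda-2$, and $j_0+1\le2+\log m$. Divide (8) by $(1+2/j_0)\log(1/\varepsilon)$ and let $\varepsilon\to0$. ∎

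### 3.3 Proof of Theorem 2

Theorem 3 with $\Phi=f(Z)$ gives the first bound in (i). If $s\ge k$, then $\|f\|_k\le\|f\|_s$, and Theorem 3 with smoothness $k$ gives the second. These two bounds, used for $s\le k$ and $s\ge k$ respectively, give the upper bounds in (ii) and (iii).

A multiple of the Veronese map has $\|f\|_s\le1$. Theorem 5 with $R=1$ and Proposition 6(b) give
$$\gamma(d,s,k)\ge\max\Big\{\frac ds,\ \frac dk,\ \frac dk\big(\log m-4\log(2+\log m)-11\big)\Big\},\qquad m=\min(k,d).$$
The larger of the last two terms is at least an absolute constant times $\frac dk(1+\log m)$. If $k\le(d+1)^2$, then $m\ge\sqrt k/2$, which proves (ii). If $k\le d+1$, then $m\ge k-1$, which proves (iii). Part (iv) follows from Proposition 6. ∎

## 4. Discussions and extensions

### 4.1 Computational complexity

Given the coordinates of a point, Algorithm 1 finds its $k$ atoms with $O(dkP)$ arithmetic operations. Decoding takes $O(kD)$ operations. Algorithm 2 adds a search for the nearest center and one projection, as in GMRA.

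Our results concern exponents as $\varepsilon\to0$. The constants are large, since the proof allows a factor $k^k$ per block and coordinate in $\#Z$. We make no claim of a practical gain at moderate accuracy.

### 4.2 Additive quantization

An additive quantizer approximates each point by a sum of one vector from each of $k$ codebooks (Babenko and Lempitsky, 2014). The weights in (1) do not depend on $x$, so the sets $\lambda_lf(Z)$ form such a quantizer. For a $\mathcal C^k$ embedding $f$, each has size $O(\varepsilon^{-d(1+\log k)/k})$.

Conversely, $k$ codebooks of size $N$ produce at most $N^k$ sums, which forces $N\gtrsim\varepsilon^{-d/k}$. For all $d$ and $k$, our codes are thus asymptotically at most $1+\log k$ times as long as those of the best unstructured quantizer.

### 4.3 What remains open

We have not shown that the factor $\log k$ is necessary for arbitrary atoms. Theorem 5 shows that, for large $k\le d$, removing it would require atoms of order at least $d/k^{o(1)}$.

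A gap also remains when $k$ is superpolynomial in $d$. For smooth manifolds our bounds are then of orders $\frac dk(1+\log d)$ and $\frac dk\log k$. For curves the lower one is correct, since Lagrange interpolation on a uniform grid has exponent $1/k$.

## Appendix A. Proofs of Lemmas 8–11

### A.1 Proof of Lemma 8

If $s=1$, then $J=0$. Let $s\ge2$. The function $p\mapsto\lfloor kp/P\rfloor+1$ takes at most $k$ values on $[P/s,P)$, each on an interval. If it equals $b$ on an interval of length $w$, that interval contains at most $w/b+1$ of the points $p_0,\dots,p_{J-1}$. Hence
$$J\le k+\int_{P/s}^P\frac{dp}{\lfloor kp/P\rfloor+1}=k+\frac Pk\int_{k/s}^k\frac{dy}{\lfloor y\rfloor+1}.$$
The last integral is independent of $P$ and strictly smaller than $\int_{k/s}^kdy/y=\log s$. So every large multiple $P$ of $s$ works. ∎

### A.2 Proof of Lemma 9

We may assume that all the distances $\operatorname{dist}(X,A_{G_i})$ are positive. Let $b_i$ be the affine function with unit gradient that vanishes on $A_{G_i}$ and satisfies $b_i(X)=\operatorname{dist}(X,A_{G_i})$. Its coefficients are bounded, because $A_{G_i}$ meets $I$.

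The product $p=\prod_ib_i$ has degree at most $k$ and bounded coefficients, so $\|w_p\|\le C$. It vanishes on every $F_{Y_l}$. Thus $w_p$ is orthogonal to $f(F_{Y_l}\cap I)$, and hence to $\varphi_{Y_l}$, for all $l\in[k]$. It follows that
$$\prod_i\operatorname{dist}(X,A_{G_i})=\langle w_p,f(X)\rangle\le\|w_p\|\,\sigma_k(f(X),\Phi_\varepsilon)\le2C\varepsilon.$$
Take logarithms and set $L=\log(1/(2C\varepsilon))$. ∎

### A.3 Proof of Lemma 10

Let $\tilde u(G)$ be the minimum of $\sum_iu(G_i)$ over all partitions of $G$. Then $\tilde u\le u$. Intersecting a partition with a subset shows that $\tilde u$ is nondecreasing. Joining partitions shows that it is subadditive.

By Lemma 9, $\tilde u([k])\ge L$. By (7),
$$\tilde u(G)\le\tilde u(G\cup\{l\})\le\tilde u(G)+\ell.$$
In particular, exchanging one element of $G$ for another changes $\tilde u(G)$ by at most $\ell$.

Let $\pi$ be a uniform permutation of $[k]$, and take $G=\{\pi_1,\dots,\pi_r\}$. We can cover $[k]$ by $\lceil k/r\rceil$ windows of $r$ consecutive entries of $\pi$, each distributed as $G$. By subadditivity,
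$$\mathbb E\,\tilde u(G)\ge\frac L{\lceil k/r\rceil}\ge\frac{Lr}{k+r}.$$

Now reveal $\pi_1,\dots,\pi_r$ in turn. Given $\pi_1,\dots,\pi_{i-1}$, the conditional laws of $\pi$ for two values of $\pi_i$ are matched by transposing these values. The transposition changes $G$ by at most one exchange. So the Doob martingale of $\tilde u(G)$ has $r$ increments, each bounded by $\ell$, and $\operatorname{Var}\tilde u(G)\le r\ell^2$. Therefore
$$\mathbb E\Big(\frac{Lr}{k+r}-u(G)\Big)_+\le\mathbb E\big|\tilde u(G)-\mathbb E\,\tilde u(G)\big|\le\ell\sqrt r.\qquad∎$$

### A.4 Proof of Lemma 11

The density of $X$ is at most $2$, so $H(X_v)=dv+O(1)$. Since $X_{v'}$ determines $X_v$, for each fixed $r$-subset $G$ we have
$$\begin{aligned}H(Y_G\mid X_v)-H(Y_G\mid X_{v'})&=H(X_{v'}\mid X_v)-H(X_{v'}\mid X_v,Y_G)\\&=d(v'-v)-H(X_{v'}\mid X_v,Y_G)+O(1).\end{aligned}\tag{9}$$

Let $T=\lceil(v'-u(G))_+\rceil$. It takes at most $L+2$ values, so $H(T)=O(\log L)$. Given $X_v$, $Y_G$ and $T$, the point $X$ lies in the known set
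$$\big\{x\in X_v:\ \operatorname{dist}(x,A_G)\le\sqrt d\,e^{T-v'}\big\}.$$
The projection of this set onto $A_G$ has diameter at most $\sqrt d\,e^{-v}$. Since $\dim A_G<Rr$, the projection is covered by $O(e^{Rr(v'-v)})$ balls of radius $\sqrt d\,e^{-v'}$. The set itself is then covered by the same number of balls of radius $2\sqrt d\,e^{T-v'}$. Each of these meets $O(e^{dT})$ dyadic cubes at the level of $X_{v'}$. Hence
$$H(X_{v'}\mid X_v,Y_G)\le Rr(v'-v)+d\,\mathbb E_X(v'-u(G))_++O(\log L).$$
Insert this in (9), average over $G$ using Lemma 10, and divide by $r$. ∎

## Appendix B. Proof of Proposition 6

(a) Let $N=\#\Phi_\varepsilon$. At most $N^k$ subspaces are spanned by $k$ atoms. By (4), one of them, $V$, is within $2\varepsilon$ of $f(x)$ for all $x$ in a set $S$ of measure $|S|\ge N^{-k}/2$.

Draw $x_0,\dots,x_k$ independently and uniformly from $S$. For each $j$, cover the other $k$ indices by two fixed nonempty groups of size at most $\lceil k/2\rceil$. The affine hull of each group of points has dimension at most $d/2$. For $\tau\le1$, the probability that $x_j$ is within $\tau$ of such a hull is $O(\tau^{d/2}/|S|)$. So, with $\tau=c|S|^{2/d}$ and $c$ small, there is an outcome in which all $2(k+1)$ distances exceed $\tau$.

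Multiplying two affine functions as in Appendix A.2, we obtain quadratics $p_j$ with bounded coefficients such that $p_j(x_j)\ge\tau^2$ and $p_j(x_i)=0$ for $i\ne j$. Since $\dim V\le k$, there is a relation $\sum_i\mu_i\mathrm{Proj}_Vf(x_i)=0$ with $\max_i|\mu_i|=\mu_j=1$ for some $j$. Then
$$\tau^2\le\Big\langle w_{p_j},\sum_i\mu_if(x_i)\Big\rangle\lesssim\varepsilon.$$
Thus $N^{-4k/d}\lesssim\varepsilon$, as claimed.

(b) Let $b\ne0$ be smooth and supported in $(0,1)^d$. Divide $I$ into cubes $Q=x_Q+hI$, where $1/h$ is an integer, and take orthonormal vectors $e_Q$. For a small $c$ independent of $h$, the embedding
$$f(x)=c\Big(x,\ h^s\sum_Qb\big((x-x_Q)/h\big)e_Q\Big)$$
has $\|f\|_s\le1$.

The second component of $f$ has second moment operator $c'h^{2s+d}$ times the identity on a space of dimension $h^{-d}$. Projecting onto that space, we see that every subspace of dimension at most $h^{-d}/2$ has mean squared distance at least $c'h^{2s}/2$ from $f(x)$. Choose $h\asymp\varepsilon^{1/s}$ so that this exceeds $\varepsilon^2$, and apply the conclusion to the span of $\Phi_\varepsilon$. ∎

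## Appendix C. Proof of Theorem 7

*Density of the sample.* By the lower bound on $\rho$, the manifold has a $\theta h/2$-net with $O(h^{-d})$ points. The ball of radius $\theta h/2$ around one of them contains no sample with probability at most $\exp(-nc_0(\theta h/2)^d)$. So for large $\kappa$ the sample is $\theta h$-dense in $\mathcal M$ with probability at least $1-n^{-\nu}$. We work on this event, with $h$ small.

There are $O(h^{-d})$ centers, and each point of $\mathcal M$ is within $h$ of one. By (G), $\#S_c=O(1)$. Let $V$ be any subspace allowed in (G) at $c$. Points of the graph over $V\cap B_h(0)$ are within $\sqrt2h$ of the origin, hence within $2\theta h$ of $S_c-c$. It follows that the projections of $S_c-c$ that fall in this disc are $4\theta h$-dense in it.

*The planes.* Apply this with $V=T_c\mathcal M$. The tangential projections of $S_c-c$ have a second moment matrix of rank $d$, whose $d$-th eigenvalue is $\gtrsim h^2$. The normal components are $O(h^2)$, and they perturb this matrix by $O(h^3)$. The theorem of Davis and Kahan (1970) bounds the change in the spectral projector by a constant times the perturbation divided by the gap. So $\|\mathrm{Proj}_{V_c}-\mathrm{Proj}_{T_c\mathcal M}\|=O(h)$, and (G) provides a graph map $\psi_c$ over $V_c$.

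*The polynomials.* Let $\tau_c$ be the Taylor polynomial of $\psi_c$ at $0$ of degree $s-1$. Its residuals at the $O(1)$ fitted points are $O(h^s)$, so the same is true of the least squares fit. Thus $e=\widehat\psi_c-\tau_c$ is $O(h^s)$ on a $4\theta h$-dense subset of $U_c$.

A real polynomial $p$ of degree at most $s$ on a ball of radius $h$ satisfies $\sup\|\nabla p\|\le s^2h^{-1}\sup|p|$ (Kellogg, 1928). Applying this to $\langle w,e\rangle$ for unit vectors $w$ gives
$$\sup_{U_c}\|e\|\le O(h^s)+4\theta s^2\sup_{U_c}\|e\|.$$
Since $4\theta s^2=\frac12$, we get $\sup_{U_c}\|e\|=O(h^s)$. By scaling, the coefficients of $e$ of degree $i$ are $O(h^{s-i})$. Hence $\|g_c\|_s=O(1)$ on the unit cube, and $\|\widehat\psi_c-\psi_c\|=O(h^s)$ on $U_c$.

*The codes.* A point $x\in\mathcal M$ with nearest center $c$ equals $c+v+\psi_c(v)$ with $v\in U_c$. So $\|x-g_c(v)\|=O(h^s)$, and Theorem 3 gives $\|g_c(v)-\widehat x\|=O(h^s)$. The disc $U_c$ has diameter $2\varepsilon^{1/s}$, so by the same theorem each center contributes $O(h^{-(ds\log s)/k})$ atoms. Multiplying by the number of centers and substituting the value of $h$ completes the proof. ∎

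## References

E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.* 47, 2019.

A. Albanese, J. Blömer, J. Edmonds, M. Luby and M. Sudan. Priority encoding transmission. *IEEE Trans. Inform. Theory* 42, 1996.

W. K. Allard, G. Chen and M. Maggioni. Multi-scale geometric methods for data sets II: Geometric multi-resolution analysis. *Appl. Comput. Harmon. Anal.* 32, 2012.

A. Babenko and V. Lempitsky. Additive quantization for extreme vector compression. *CVPR*, 2014.

O. Balabanov and A. Nouy. Randomized linear algebra for model reduction, part II: Minimal residual methods and dictionary-based approximation. *Adv. Comput. Math.* 47, 2021.

V. Bhargava, S. Ghosh, M. Kumar and C. K. Mohapatra. Fast, algebraic multivariate multipoint evaluation in small characteristic and applications. *STOC*, 2022.

A. Bonito, A. Cohen, R. DeVore, D. Guignard, P. Jantsch and G. Petrova. Nonlinear methods for model reduction. *ESAIM Math. Model. Numer. Anal.* 55, 2021.

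R. P. Brent and P. Zimmermann. *Modern Computer Arithmetic*. Cambridge University Press, 2010.

G. Canas, T. Poggio and L. Rosasco. Learning manifolds with K-means and K-flats. *NIPS*, 2012.

C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation, III. *SIAM J. Numer. Anal.* 7, 1970.

F. de Dinechin and A. Tisserand. Multipartite table methods. *IEEE Trans. Comput.* 54, 2005.

L. Gao et al. Scaling and evaluating sparse autoencoders. arXiv:2406.04093, 2024.

T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control* 36, 1978.

O. D. Kellogg. On bounded polynomials in several variables. *Math. Z.* 27, 1928.

W. Liao and M. Maggioni. Adaptive geometric multiscale approximations for intrinsically low-dimensional data. arXiv:1611.01179, 2016.

M. Maggioni, S. Minsker and N. Strawn. Multiscale dictionary learning: Non-asymptotic bounds and robustness. *J. Mach. Learn. Res.* 17, 2016.

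E. J. Michaud, L. Gorton and T. McGrath. Understanding sparse autoencoder scaling in the presence of feature manifolds. arXiv:2509.02565, 2025.

V. N. Temlyakov. Nonlinear Kolmogorov widths. *Math. Notes* 63, 1998.

R. W. Yeung and Z. Zhang. On symmetrical multilevel diversity coding. *IEEE Trans. Inform. Theory* 45, 1999.

K. Yu, T. Zhang and Y. Gong. Nonlinear learning using local coordinate coding. *NIPS*, 2009.

E. Zaher, M. Trzaskowski, Q. Nguyen and F. Roosta. The geometric wall: Manifold structure predicts layerwise sparse autoencoder scaling laws. arXiv:2605.09887, 2026.
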